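# An inverse-square law for replicated simulated annealing in planted NAE-SAT with large clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicated simulated annealing (RSA) cools $y$ coupled copies of a system. Angelini and Ricci-Tersenghi observed that a few copies reach the threshold of Belief Propagation (BP) in planted 5-coloring. They asked whether this is general, and whether Monte Carlo methods can do better. We study both questions, at the level of free-energy barriers, for planted not-all-equal $k$-SAT with $N$ variables and large $k$, where the BP threshold is at clause density $4^{k+o(k)}$. Fix $\delta>0$. At densities between $2^{(1+\delta)k}$ and $2^{-\delta k}\max\{4^k,8^k/y^2\}$, we prove that a barrier surrounds the configurations of small overlap, for every temperature and coupling strength. A local dynamics started in equilibrium behind it needs time $e^{cN}$ to escape, with $c$ independent of $k$. The bound $8^k/y^2$ also holds for planted hypergraph bicoloring and for all concave symmetric couplings. For NAE-SAT the exponents are optimal: above $2^{\delta k}\max\{4^k,8^k/y^2\}$, and for $y\le 2^k$, a suitably tuned Metropolis dynamics escapes from every starting point in time $\exp(2^{-\delta k/50}N)$. In this sense $2^{k/2+o(k)}$ replicas are necessary and sufficient to match the exponent of BP, and no number of replicas improves on it.

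## I. Introduction

Many inference problems on sparse random graphs have a hard phase. The planted signal is identifiable there, but known efficient algorithms find it only above the Kesten–Stigum (KS) threshold, where the uninformative fixed point of BP becomes unstable [1]. Monte Carlo methods require less knowledge of the model than BP does, so it matters how close to this threshold they can get.

Angelini and Ricci-Tersenghi [2] examined this for planted 5-coloring. They found that simulated annealing (SA) needs mean degree about 18, against 16 for BP, and attributed the gap to glassy states that form before the paramagnet becomes unstable. In their simulations, the replicated algorithm of Baldassi et al. [3] closes the gap with two replicas, and further replicas leave the threshold unchanged. They also mention supporting preliminary results for planted hypergraph bicoloring. Their paper ends by asking whether RSA is optimal in general, whether tuning the coupling helps, and whether Monte Carlo in an extended space can enter the hard phase.

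The closest later work is a cavity analysis of two coupled copies of the unplanted bicoloring problem [4], which leaves the planted case open. Rigorous free-energy barriers in planted problems go back to Jerrum [5] and are developed in [6–8]. These concern a single copy. On the positive side, Glauber dynamics recovers signals in models with a continuous transition [9,10], and replication or averaging helps in tensor PCA [11,12]. We know of no earlier rigorous determination of how the threshold of RSA depends on $y$.

We determine it, on the exponential scale, for planted not-all-equal satisfiability (NAE-SAT), which is bicoloring with random signs. All results assume that the clause size $k$ is large. In the following summary, thresholds are given up to factors $2^{\delta k}$, with $\delta>0$ arbitrary, and the density is at least $2^{(1+\delta)k}$.

**Replicas gain at most a factor $y^2$.** Below density $8^k/y^2$ there is an extensive barrier, at every temperature and for every concave symmetric coupling. This also holds for bicoloring (Theorem 1). With a bounded number of replicas, adiabatic RSA therefore misses the BP threshold by a factor exponential in $k$.

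**No number of replicas lowers the exponent of BP.** For NAE-SAT with the coupling of [2], the barrier persists below density $4^k$, whatever $y$ is (Theorem 2).

**Both exponents are attained.** In the same setting, above $\max\{4^k,8^k/y^2\}$ and for $y\le2^k$, the parameters can be chosen so that the escape time from any configuration is at most $e^{\lambda N}$, with $\lambda$ exponentially small in $k$ (Theorem 3).

The lower bounds apply to equilibrium starts and to annealing with little dissipation. They do not exclude the success of a run that stays far from equilibrium. The upper bound is not a polynomial running time.

Section II introduces the models. Sections III–V state and explain the three theorems, and Section VI discusses them. The proofs are in the appendices.

## II. The planted NAE-SAT and bicoloring problems

For $u,v\in\mathbb R^N$, write $R(u,v)=N^{-1}\sum_iu_iv_i$ and $\|u\|^2=R(u,u)$.

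A clause consists of $k$ indices $i_j\in[N]$ and $k$ signs $s_j$. A configuration $\sigma\in\{\pm1\}^N$ violates it if the literals $s_j\sigma_{i_j}$ are all equal. The random instance $G_0$ has a Poisson number of independent clauses, with mean $\alpha N$, and all indices are independent and uniform. The signs are independent and uniform in NAE-SAT, and equal to $+1$ in bicoloring.

Let $N$ be even. The signal $\tau$ is uniform among the balanced configurations ($\sum_i\tau_i=0$) and independent of $G_0$. Let $D$ be the set of clauses that $\tau$ violates. The observed instance is $G=G_0\setminus D$. Given $\tau$, the sets $G$ and $D$ are independent Poisson processes.

We write $H,H_0,H_D$ for the numbers of violated clauses in $G,G_0,D$, and $m(\sigma)=R(\sigma,\tau)$ for the overlap. Put
$$
d=\alpha\,2^{1-k},\qquad r(t)=\Big(\frac{1+t}2\Big)^k+\Big(\frac{1-t}2\Big)^k .
$$
The mean number of clauses of $G_0$ violated by both $\sigma$ and $\sigma'$ is
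$$
dN\,r\big(R(\sigma,\sigma')\big). \tag{1}
$$
This holds for all pairs in NAE-SAT, and for balanced pairs in bicoloring.

Under $\tau$, two literals of a clause of $G$ have correlation $-1/(2^{k-1}-1)$. Linearizing BP therefore gives $\alpha_{\rm KS}\simeq4^{k-1}/k^2$ in both models. For bicoloring, a spectral algorithm is proved to work above this threshold [13]. The condensation point, where the hard phase begins, is near $2^{k-1}\ln2$ [14].

## III. Replicated Simulated Annealing with few replicas

Let $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^y)$, and let $n_i$ count the replicas with $\sigma^a_i=+1$. We consider the weights
$$
w(\boldsymbol\sigma)=\exp\Big(-\beta\sum_{a=1}^yH(\sigma^a)-\beta\sum_{i=1}^NU(n_i)\Big),\qquad \beta=1/T\in[0,\infty). \tag{2}
$$
We call $U$ a *concave coupling* if it is concave on $\{0,\dots,y\}$, with $U(n)=U(y-n)$ and $U(0)=0$. Up to a constant, the coupling of [2] is the *quadratic* one,
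$$
U(n)=\gamma\, n(y-n)/y,\qquad \gamma\ge0 .
$$
Plain SA is the case $y=1$. A Metropolis step picks a site and a replica uniformly, proposes a uniform value for that spin, and accepts by the usual rule.

Let $Z(S)$ be the total weight of a set $S$, and let $\pi$ be the normalized measure. Define the well and its rim by
$$
\mathcal A=\{\max_a|m(\sigma^a)|<\varepsilon\},\qquad
\mathcal B=\{\varepsilon\le\max_a|m(\sigma^a)|\le2\varepsilon\}.
$$
To leave $\mathcal A$, it is enough that one replica acquires overlap $\varepsilon$.

**Conventions.** We fix $0<\delta<1$ and $0<\varepsilon\le\delta/500$, and take $k\ge k_0(\delta,\varepsilon)$. Then $\alpha$ and $y$ are fixed, and $N\to\infty$. The parameters $\beta$ and $U$ may depend on $N$, but not on the instance. *With overwhelming probability* means with probability at least $1-e^{-cN}$ over $(G,\tau)$, where $c>0$ does not depend on $N$, $\beta$ or $U$.

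**Theorem 1.** *Consider NAE-SAT or bicoloring with*
$$2^{(1+\delta)k}\le\alpha\le 2^{-\delta k}\,8^k/y^2 .$$
*For every temperature and every concave coupling, with overwhelming probability,*
$$
Z(\mathcal B)\le e^{-\varepsilon^2N/4}\,Z(\mathcal A). \tag{3}
$$

The exponent can be guessed by comparing two temperatures, as in [2]. Ignore factors that are subexponential in $k$. Energy fluctuations have size $\sqrt d$ per variable, so each replica becomes glassy at $T\approx\sqrt d$. At small overlap the signal contributes about $d2^{-k}$ per variable and replica. Even $y$ replicas acting together therefore feel it only below $T\approx yd2^{-k}$. The two temperatures cross at $\alpha\approx8^k/y^2$.

In the proof, the barrier at high temperature comes from the entropy cost of the overlap. At low temperature it comes from the fact that no configuration of overlap about $\varepsilon$ is as deep as the best uninformative ones.

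Inequality (3) has two consequences for any dynamics that changes each overlap by at most $\varepsilon$ per step.

*Equilibrium start.* Suppose that the dynamics preserves $\pi$ and starts from $\pi(\cdot\mid\mathcal A)$. Its law is at most $\pi/\pi(\mathcal A)$ at all times, and it can leave $\mathcal A$ only through $\mathcal B$. Hence
$$
\Pr(\text{leave }\mathcal A\text{ within }t\text{ steps})\le t\,e^{-\varepsilon^2N/4}. \tag{4}
$$

*Annealing from a random start.* Fix a schedule of weights $w_0\equiv1,w_1,w_2,\dots$ of the form (2), of length $e^{o(N)}$. By a union bound, (3) holds for all of them together. Let $X_0$ be uniform, and let step $t$ preserve $w_t$. The dissipated work, measured against equilibrium in $\mathcal A$, is
$$
\Sigma_t=\sum_{s=1}^t\ln\frac{w_{s-1}(X_{s-1})}{w_s(X_{s-1})}+\ln\frac{Z_t(\mathcal A)}{2^{yN}} .
$$
Induction on $t$ gives Jarzynski's identity [15] in the form $\mathbb E[e^{-\Sigma_t};X_t=\boldsymbol\sigma]=w_t(\boldsymbol\sigma)/Z_t(\mathcal A)$. Therefore
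$$
\Pr\big(X_t\in\mathcal B,\ \Sigma_t\le\varepsilon^2N/8\big)\le e^{-\varepsilon^2N/8}. \tag{5}
$$
Except with exponentially small probability, an annealer can reach the signal only after extensive dissipation.

## IV. The limit of many replicas

For $y\gg2^{k/2}$, the value $8^k/y^2$ falls inside the hard phase. One might hope that RSA follows it there. The next theorem shows that the improvement stops at the exponent of BP.

**Theorem 2.** *Consider NAE-SAT with $2^{(1+\delta)k}\le\alpha\le2^{-\delta k}4^k$ and the quadratic coupling. For every $y$, every temperature and every $\gamma\ge0$, inequality (3) holds with overwhelming probability. Consequently, so do (4) and (5).*

Entropy cannot explain this barrier, because the signal summed over many replicas may far exceed the entropy cost. What happens instead is that the average of the replicas is pinned by the disorder.

To prove this, we plant an auxiliary signal in $G_0$. It involves only pairs of variables and is too weak to change the free energy, yet at small overlap it is much stronger than the true signal. If the nearly optimal averages were numerous, one of them would align with the auxiliary signal and change the free energy. So they are few, too few for any of them to align with $\tau$.

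## V. Attaining the bound

**Theorem 3.** *Consider NAE-SAT with $1\le y\le2^k$ and*
$$\alpha\ge2^{\delta k}\max\{4^k,\,8^k/y^2\}.$$
*There are a temperature and a quadratic coupling, independent of $N$, for which the following holds with overwhelming probability. From every initial configuration, the Metropolis dynamics leaves $\mathcal A$ within $\exp(2^{-\delta k/50}N)$ steps, with probability $1-o(1)$.*

For large $y$ we take $\gamma$ slightly above $2T$. The replicas at each site then develop a small common magnetization of either sign. Each replica remains at high temperature and averages out its own disorder, while the common sign receives the signal of all $y$ replicas. The main step is to show that the disorder contributes very little to the *total* free energy of the replicas, uniformly over weak magnetization patterns of small overlap.

## VI. Discussion and perspectives

Write $y=2^{\theta k}$, with $0\le\theta\le1$. For NAE-SAT with optimally chosen $T$ and $\gamma$, the exponential rate of the worst-case escape time drops from a positive constant to $o_k(1)$ at
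$$
\frac1k\log_2\alpha=\max\{2,\;3-2\theta\}.
$$
Adiabatic RSA with a fixed number of replicas is therefore not optimal in general, and optimizing over concave couplings does not repair this. Replicas are nevertheless useful. A sweep costs $y$ times more, while the threshold falls by $y^2$ until it meets that of BP.

These are statements about large $k$, and they do not conflict with the simulations at five colors in [2]. Three questions remain open. Can the time in Theorem 3 be made polynomial? Can the restriction on dissipation in (5) be removed? Does Theorem 2 hold all the way up to $\alpha_{\rm KS}$?

## Appendix A: Summary of notation and tools

We write $o_k(1)$ for quantities that vanish as $k\to\infty$ at fixed $\delta,\varepsilon$, uniformly in the other parameters. Plain $o(\cdot)$ refers to $N\to\infty$. The average under (2) restricted to $S$ is $\langle\cdot\rangle_S$, and $Z_0$ is the partition function with $H_0$ in place of $H$. Set
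$$
b=\beta\sqrt d,\qquad\zeta=4\cdot2^{-k}e^{2\varepsilon k},\qquad\kappa=\varepsilon^2/100,\qquad b_0=2/\kappa .
$$

**Poisson tails.** If $Y$ is the sum of a nonnegative function over a Poisson process, the Chernoff bound gives
$$
\Pr(Y\le\mathbb EY-u)\le e^{-u^2/(2\operatorname{Var}Y)}. \tag{A1}
$$

**Concentration.** Let $Y$ be a function of a Poisson process of finite intensity, and let $\nabla_eY$ be its change when a point $e$ is added. Suppose that $|\nabla_eY|\le\ell$ and $\int(\nabla_eY)^2\le v$ always hold, where the integral is against the intensity. Proposition 3.1 of Wu [16], applied to $\pm Y$, gives an absolute constant $c_0>0$ such that
$$
\Pr(|Y-\mathbb EY|\ge u)\le2\exp\big(-c_0\min\{u^2/v,\;u/\ell\}\big). \tag{A2}
$$

**Random overlaps.** Hoeffding's inequality, conditioned on balance, gives for each fixed $x\in[-1,1]^N$
$$
\Pr\nolimits_\tau(|R(\tau,x)|\ge u)\le2(N+1)e^{-u^2N/2}. \tag{A3}
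$$
Since $\tau$ is independent of $G_0$, Markov's inequality then shows that, with probability $1-o(1)$,
$$
Z_0(\mathcal A^c)\le e^{-0.4\varepsilon^2N}Z_0,\qquad Z(\mathcal A)\ge Z_0(\mathcal A)\ge Z_0/2. \tag{A4}
$$

**Mean energies.** Let $\mu_0(\sigma)$ and $\mu_D(\sigma)$ be the means of $H_0(\sigma)$ and $H_D(\sigma)$ given $\tau$. In both models,
$$
\mu_0(\sigma)\ge dN,\qquad\mu_D(\sigma)\le\zeta\mu_0(\sigma)\quad\text{if }|m(\sigma)|\le2\varepsilon. \tag{A5}
$$
For NAE-SAT this follows from (1). For bicoloring, let $M$ be the magnetization of $\sigma$, so that $\mu_0=\alpha Nr(M)$. Each of the four joint values of $(\sigma_i,\tau_i)$ has frequency at most $(1+|M|)(1+2\varepsilon)/4$, and $\mu_D/\alpha N$ is the sum of the $k$th powers of these frequencies. This gives (A5).

**Uniform bounds for NAE-SAT.** Bernstein's and Chernoff's inequalities, with a union bound over $\sigma$, show that with probability at least $1-e^{-N}$,
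$$
\begin{aligned}
|H(\sigma)-dN(1-r(m(\sigma)))|&\le3N\sqrt d&&\text{for all }\sigma,\\
H_D(\sigma)&\le2\zeta dN+2N&&\text{if }|m(\sigma)|\le2\varepsilon .
\end{aligned} \tag{A6}
$$

## Appendix B: Computation of the barrier

Lemmas 1–3 apply to both models, to any $y$, and to any concave coupling. They assume only $2^{(1+\delta)k}\le\alpha\le2^{(3-\delta)k}$. In this range, $1/d$ and $\zeta\sqrt d$ are exponentially small in $k$.

Define the depth of a configuration by $g(\sigma)=(dN-H(\sigma))/(N\sqrt d)$, and let $g_*=\sqrt{2\ln2}$.

**Lemma 1.** *With overwhelming probability:*

1. *if $|m(\sigma)|\le2\varepsilon$, then $g(\sigma)\le g_*+\kappa$ and $H(\sigma)\ge\mu_0(\sigma)/2$;*
2. *if $\varepsilon\le|m(\sigma)|\le2\varepsilon$, then $g(\sigma)\le g_*-40\kappa$;*
3. *some $\sigma^\circ$ with $|m(\sigma^\circ)|<\varepsilon$ has $g(\sigma^\circ)\ge g_*-\kappa$.*

*Proof.* If $|m(\sigma)|\le2\varepsilon$, then $H(\sigma)$ is Poisson with mean $\mu\ge(1-\zeta)\mu_0(\sigma)\ge(1-\zeta)dN$. By (A1), the inequality
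$$H(\sigma)\ge\mu-t\sqrt{N\mu}$$
fails with probability at most $e^{-t^2N/2}$. For $t\le2$, its right side increases with $\mu$ in this range. It therefore implies $g(\sigma)\le t+\zeta\sqrt d$ and $H(\sigma)\ge\mu_0(\sigma)/2$.

For item 1, take $t^2=g_*^2+\kappa$ and a union bound over $2^N$ configurations. For item 2 there are at most $2^{N+1}e^{-\varepsilon^2N/2}$ configurations. We can then take $t^2=g_*^2-\varepsilon^2+\kappa$, which gives $t\le g_*-42\kappa$.

For item 3 we combine a second moment with concentration, following Frieze [17]. A greedy construction gives a set $\mathcal C$ of balanced configurations with pairwise $|R|\le1-k^{-1/2}$ and $|\mathcal C|\ge e^{N(\ln2-o_k(1))}$. Distinct elements of $\mathcal C$ have $r(R)=o_k(1)$.

Put $t=g_*-\kappa/2$, and let $X$ count the $\sigma\in\mathcal C$ with $H_0(\sigma)\le dN-tN\sqrt d$. By Stirling's formula, each $\sigma$ qualifies with probability $e^{-N(t^2/2+o_k(1))}$, so $\mathbb EX\ge1$. By (1), the sum $H_0(\sigma)+H_0(\sigma')$ has variance $2dN(1+r(R))$. By (A1), two distinct elements therefore both qualify with probability at most $e^{-N(t^2-o_k(1))}$. Hence
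$$\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge e^{-o_k(1)N}.$$

Now let $Y=\min_{\mathcal C}H_0$. Adding a clause raises $Y$ by at most one, and does so only if a given minimizer violates the clause. So (A2) applies with $\ell=1$ and $v=dN$. A deviation of $\kappa N\sqrt d/4$ has probability at most $2e^{-c_0\kappa^2N/16}$, which is smaller than $\Pr(X>0)$. It follows that $\mathbb EY\le dN-(t-\kappa/4)N\sqrt d$, and then that $Y\le dN-(g_*-\kappa)N\sqrt d$ with overwhelming probability.

Choose a minimizer $\sigma^\circ$ as a function of $G_0$. Item 3 follows from (A3) and $H\le H_0$. ∎

**Lemma 2 (low temperature).** *On the event of Lemma 1, inequality (3) holds whenever $b\ge b_0$.*

*Proof.* On $\mathcal A\cup\mathcal B$ the weight is proportional to $e^{-E}$, where
$$
E=\sum_a\Delta(\sigma^a)+\beta\sum_iU(n_i),\qquad\Delta(\sigma)=bN\big(g_*+\kappa-g(\sigma)\big).
$$
All terms are nonnegative. The configuration $(\sigma^\circ,\dots,\sigma^\circ)$ has $E\le2\kappa bNy$. So the configurations with $E>3\kappa bNy$ have total relative weight at most $2^{yN}e^{-\kappa bNy}\le e^{-N}$. If $y=1$, these include all of $\mathcal B$.

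Let $y\ge2$ and fix $a$. Consider a configuration of $\mathcal B$ with $E\le3\kappa bNy$ and $|m(\sigma^a)|\ge\varepsilon$. Overwrite replica $a$ with a uniformly chosen other replica.

Take a site where $\sigma_i^a=+1$ and $n_i=n<y$. The spin changes with probability $(y-n)/(y-1)$, and concavity gives $U(n-1)-U(n)\le U(n)/(y-n)$. So the mean increase of $U$ at this site is at most $U(n)/(y-1)$. The same bound is trivial if $n=y$, and holds by symmetry if $\sigma^a_i=-1$. The mean change of $E$ is therefore at most
$$
-\Delta(\sigma^a)+\frac E{y-1}\le-40\kappa bN+6\kappa bN .
$$

Choose an overwriting that achieves this bound. The resulting map stays in $\mathcal A\cup\mathcal B$ and is at most $2^N$-to-one. So these configurations have relative weight at most $2^Ne^{-34\kappa bN}\le e^{-N}$. Summing over $a$ gives $Z(\mathcal B)\le(y+1)e^{-N}Z(\mathcal A\cup\mathcal B)$. ∎

**Lemma 3 (high temperature).** *If $\beta\zeta yd\le1/k$, then with probability at least $1/2$,*
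$$
Z(\mathcal B)\le e^{-\varepsilon^2N/3}Z(\mathcal A). \tag{B1}
$$

*Proof.* Let $Z_0'$ be $Z_0$ with the coefficient of $\sum_aH_0(\sigma^a)$ lowered from $\beta$ to $(1-16\zeta)\beta$, and with $\beta U$ unchanged. Jensen's inequality gives
$$
\ln\frac{Z_0'(\mathcal B)}{Z(\mathcal B)}\ge\beta\sum_a\big\langle16\zeta H(\sigma^a)-H_D(\sigma^a)\big\rangle_{\mathcal B}.
$$
Given $(G,\tau)$, the measure in this average does not depend on $D$. By (A5) and Lemma 1, $\mu_D\le2\zeta H$ for every replica in its support. By Markov's inequality, the right side is thus nonnegative with probability at least $7/8-o(1)$. Applying (A4) to $Z_0'$, we get
$$Z(\mathcal B)\le e^{-0.4\varepsilon^2N}Z_0'.$$

It remains to compare $Z_0'$ with $Z_0$. The Gibbs mean of $\sum_aH_0(\sigma^a)$ decreases as its coefficient grows. When that coefficient is zero, each replica is uniform, by the symmetry of $U$, and the mean is at most $2ydN$ with probability $1-o(1)$. Hence
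$$\ln(Z_0'/Z_0)\le32\beta\zeta ydN\le32N/k.$$
Finally, $Z_0\le2Z(\mathcal A)$ by (A4). ∎

**Proof of Theorem 1.** Lemma 2 handles $b\ge b_0$. If $b<b_0$, then
$$
\beta\zeta yd=b\,\zeta y\sqrt d\le6b_0\,e^{2\varepsilon k}2^{-\delta k/2}\le1/k,
$$
so Lemma 3 applies.

To improve the probability, note that adding a clause changes $\ln Z(\mathcal B)-\ln Z(\mathcal A)$ by at most $\beta y\le b_0y/\sqrt d$. The law of this difference is the same for every $\tau$. By (A2), if (B1) holds with probability $1/2$, then (3) holds with overwhelming probability. ∎

## Appendix C: The barrier for arbitrarily many replicas

We prove Theorem 2. Lemmas 2 and 3 leave only the case
$$
b<b_0,\qquad\beta\zeta yd>1/k .
$$
These conditions force $y\ge k^3$. By the last paragraph of Appendix B, it suffices to prove (B1) with probability $1/2$.

Put $J=\beta\gamma/2$ and $x=y^{-1}\sum_a\sigma^a$. The coupling factor in (2) is proportional to $e^{JyN\|x\|^2/2}$. Group the configurations into at most $e^{kN}$ *cells* by rounding each coordinate of $x$ to a multiple of $2^{-k}$, and let $x_S$ be the rounded vector of the cell $S$. Call $S$ *heavy* if
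$$
Z_0(S)\ge e^{-KN}Z_0,\qquad K=100\beta\zeta yd+2k .
$$
Heaviness depends only on $G_0$. At least one cell is heavy, and $K\le3k^2\beta\zeta yd$.

**Lemma 4.** *With probability at least $0.99$, the vectors $x_S$ of the heavy cells have a $k^{-2}$-net, in the norm $\|\cdot\|$, of size $e^{o_k(1)N}$.*

*Proof.* The argument is a form of quiet planting [1,18]. Let $\xi$ be uniform in $\{\pm1\}^N$ and independent of $G_0$, and put
$$W=\max_{S\text{ heavy}}|R(\xi,x_S)|.$$
Let $\chi_\xi(e)$ be the product of the first two literals of the clause $e$ under $\xi$, and let $p=1/(4\sqrt\alpha)$. Form $G'$ by deleting each $e\in G_0$ with probability $p(1+\chi_\xi(e))$. Form $G''$ by deleting each with probability $p$. Let $Z',Z''$ be their partition functions.

*Upper bound on $\mathbb E\ln Z'$.* The likelihood ratio of $G'$ with respect to $G''$ has second moment
$$
\mathbb E_{\xi,\xi'}\exp\Big(\frac{\alpha Np^2}{1-p}R(\xi,\xi')^2\Big)\le\mathbb E\,e^{NR(\xi,\xi')^2/8}\le2 .
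$$
By (A2), $\operatorname{Var}\ln Z''=O(N)$. The Cauchy–Schwarz inequality then gives $\mathbb E\ln Z'=\mathbb E\ln Z''+O(\sqrt N)$. The clauses of $G_0\setminus G''$ are independent of $G''$, so Jensen's inequality gives $\mathbb E\ln Z_0\ge\mathbb E\ln Z''-\beta pydN$. Thus
$$
\mathbb E\ln Z'\le\mathbb E\ln Z_0+\beta pydN+o(N). \tag{C1}
$$

*Lower bound.* Let $X_\xi(\sigma)$ be the sum of $1+\chi_\xi(e)$ over the clauses of $G_0$ that $\sigma$ violates. It is twice a Poisson variable of mean $dN(1+R(\xi,\sigma)^2)/2$. By (A1), with probability at least $1-e^{-N}$,
$$
X_\xi(\sigma)\ge dN\big(1+R(\xi,\sigma)^2\big)-6N\sqrt d\qquad\text{for all }\xi,\sigma .
$$
Restrict $Z'$ to a heavy cell attaining $W$, and apply Jensen's inequality under the Gibbs measure of $G_0$ on that cell. On this cell, $y^{-1}\sum_aR(\xi,\sigma^a)^2\ge(W-2^{-k})_+^2$. Averaging over the deletions gives
$$
\mathbb E\ln Z'\ge\mathbb E\ln Z_0-KN+\beta pyN\Big(d+d\,\mathbb E(W-2^{-k})_+^2-6\sqrt d\Big)-o(N).
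$$
Comparing with (C1), we find
$$
\mathbb E(W-2^{-k})_+^2\le12k^2\zeta\sqrt\alpha+6/\sqrt d+o(1)\le2^{-\delta k/3}.
$$
So, with probability at least $0.99$ over $G_0$, we have $\mathbb E_\xi W\le2^{-\delta k/8}$.

*Covering.* Let $z$ be a standard Gaussian vector and $\Gamma=\mathbb E_z\max_{S\text{ heavy}}R(z,x_S)$. Truncating $z$ at $k$ and using the contraction principle gives
$$\Gamma\le k\,\mathbb E_\xi W+\mathbb E[|z_1|;|z_1|>k].$$
Sudakov's inequality [19] provides a $\rho$-net of size at most $\exp(CN\Gamma^2/\rho^2)$, with $C$ absolute. Take $\rho=k^{-2}$. ∎

**The rim has little weight in heavy cells.** For a net point $x'$, let $\nu_{x'}(\sigma)\propto e^{-\beta H_0(\sigma)+JNR(x',\sigma)}$. The net and these measures are independent of $\tau$. By (A3), Markov's inequality and a union bound, with probability $1-o(1)$ every net point satisfies
$$
|R(\tau,x')|\le\varepsilon/4,\qquad\nu_{x'}(|m|\ge\varepsilon)\le e^{-0.45\varepsilon^2N}. \tag{C2}
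$$
Assume also (A6), and work under $\pi(\cdot\mid\mathcal A\cup\mathcal B)$. Put $x^a=x-\sigma^a/y$. Given the other replicas, the law of $\sigma^a$ is proportional to
$$
e^{-\beta H(\sigma)+JNR(x^a,\sigma)}\,\mathbf 1\{|m(\sigma)|\le2\varepsilon\}. \tag{C3}
$$
In a heavy cell, $x^a$ is within $2k^{-2}$ of a net point $x'$.

Suppose first that $J\le k$. Whenever $\|x^a-x'\|\le2k^{-2}$, the exponents of (C3) and of $\nu_{x'}$ differ by at most $2N/k+\beta H_D=o_k(1)N$. By (C2), the conditional probability that $|m(\sigma^a)|\ge\varepsilon$ is then at most $e^{-0.4\varepsilon^2N}$.

Suppose now that $J>k$. For $|m|\le2\varepsilon$, (A6) gives $\beta|H-dN|\le4b_0N$. We make two comparisons, in which $C$ depends only on $b_0$.

- Compare all $2^{yN}$ configurations with one in $\mathcal A$ whose replicas coincide. This shows that $1-\|x\|^2\le C/J$, except with probability $e^{-N}$.
- By averaging, some other replica $\sigma^{a'}$ has $R(x^a,\sigma^{a'})\ge\|x^a\|^2$. Comparing with it in (C3) shows that $R(x^a,\sigma^a)\ge\|x^a\|^2-C/J$, except with probability $e^{-N}$.

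Together they give $\|\sigma^a-x^a\|^2\le1-\|x^a\|^2+2C/J=o_k(1)$. In a heavy cell, (C2) then gives $|m(\sigma^a)|<\varepsilon$.

In both cases,
$$
\sum_{S\text{ heavy}}Z(S\cap\mathcal B)\le(y+1)e^{-0.4\varepsilon^2N}Z(\mathcal A\cup\mathcal B). \tag{C4}
$$

**If (B1) fails, the rim lies mostly in heavy cells.** Fix $(G,\tau)$ for which (B1) fails. Draw a cell $S$ with probability $Z(S\cap\mathcal B)/Z(\mathcal B)$, independently of $D$. Each of the inequalities
$$
Z(S\cap\mathcal B)\ge\frac{e^{-kN}}{100}Z(\mathcal B),\qquad
\sum_a\langle H_D(\sigma^a)\rangle_{S\cap\mathcal B}\le100\zeta ydN
$$
fails with probability at most $0.01$. So, with probability at least $0.96$ over $D$, the cells satisfying both carry at least half of $Z(\mathcal B)$.

On the event (A4), Jensen's inequality shows that every such cell is heavy:
$$
Z_0(S)\ge e^{-100\beta\zeta ydN}Z(S\cap\mathcal B)\ge e^{-KN}Z_0 .
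$$
Then (C4) contradicts the failure of (B1). Hence (B1) fails with probability at most $0.05+o(1)$, which proves Theorem 2. ∎

## Appendix D: Computation of the escape time

We prove Theorem 3. Put $\lambda=2^{-\delta k/50}$ and
$$
V(m)=\frac2\lambda\big[(1+m)^k+(1-m)^k\big].
$$
On $[-2\varepsilon,2\varepsilon]$ we have $V\le4\lambda^{-2}$ and $|V'|\le2k\lambda^{-2}$. Moreover,
$$
V(m')-V(m)\ge\frac{k^2}\lambda(m'^2-m^2)\qquad(m'\ge m\ge0). \tag{D1}
$$
Define
$$\mathcal D(f)=\sum\min\{\pi(\boldsymbol\sigma),\pi(\boldsymbol\sigma')\}\,\big(f(\boldsymbol\sigma)-f(\boldsymbol\sigma')\big)^2,$$
where the sum is over unordered pairs that differ in one spin. The Metropolis Dirichlet form is $\mathcal D/(2yN)$. We will show that
$$
\pi(f^2)\le e^{\lambda N/5}\,\mathcal D(f)\qquad\text{for all $f$ vanishing outside }\mathcal A. \tag{D2}
$$

This suffices. By (D2), the kernel killed outside $\mathcal A$ has norm at most $1-e^{-\lambda N/4}$ in $L^2(\pi)$. The probability of surviving $t$ steps from $\boldsymbol\sigma$ is then at most $\pi(\boldsymbol\sigma)^{-1/2}(1-e^{-\lambda N/4})^t$. On the event (A6) we have $\pi(\boldsymbol\sigma)\ge e^{-O(N)}$, so this bound tends to zero at $t=e^{\lambda N}$.

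### 1. Few replicas

If $y\le\lambda^{-20}$, take $\gamma=0$ and $\beta=4^k/(\lambda\alpha)$. Then $\alpha\ge\lambda^{-10}8^k$, so $b\le2\lambda^4$. The replicas are independent, and it is enough to prove (D2) for one of them.

By (A6), its weights are proportional to $e^{NV(m)}$ up to factors $e^{\pm3bN}$. Under the weights $e^{NV(m)}$, the level of overlap $m$ has total weight $\binom N{N(1+m)/2}e^{NV(m)}$. By (D1), this increases with $|m|$ for $|m|\le2\varepsilon$.

From a configuration with $0\le m<\varepsilon$, correct the spins that disagree with $\tau$ in uniformly random order, until $m\ge\varepsilon$. If $m<0$, use $-\tau$ instead. These paths carry the uniform measure on each level to the uniform measure on the next, and they end where $f=0$. The Cauchy–Schwarz inequality along the paths gives (D2) with constant $O(N^2)$. Returning to the true weights costs a factor $e^{6bN}$, which proves (D2).

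### 2. Decoupling many replicas

From now on $y>\lambda^{-20}$. Take
$$
\beta=\frac{4^k}{\lambda\alpha y},\qquad J=\frac{\beta\gamma}2=\frac{\operatorname{artanh}5\varepsilon}{5\varepsilon},\qquad\eta=\lambda^{17}.
$$
Then $\beta yd\,r(m)=V(m)$, $\;b\le2\lambda^{24}$ and $\beta y\le\lambda^{49}$.

Let $u(\sigma)$ be $\beta(dN-H(\sigma))$ truncated to $[-\eta N,\eta N]$. On the event (A6), the truncation has no effect when $|m|\le2\varepsilon$, because $3b+V(2\varepsilon)/y\le\eta$. Inequality (D2) involves only such configurations. We may therefore replace $-\beta H$ by $u$ in the definition of $\pi$.

We introduce Gaussian fields $h\in\mathbb R^N$ and treat the two resulting scales separately, as in [20]. Let $P_h$ be the product measure with means $\tanh h_i$, and define
$$
F(h)=\ln P_h(e^u),\qquad\nu_h=e^{u-F(h)}P_h,\qquad\bar m(h)=R(\tanh h,\tau).
$$
The Hubbard–Stratonovich identity gives $\pi=\int\nu_h^{\otimes y}\,\Pi(dh)$, where $\Pi$ and $\omega$ are the probability measures
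$$
\Pi(dh)\propto e^{yF(h)}\omega^{\otimes N}(dh),\qquad\omega(dt)\propto e^{-yt^2/2J}\cosh^y(t)\,dt .
$$
For every instance, $\nu_h\le e^{2\eta N}P_h$. As $k$ grows, $\omega$ concentrates at $\pm\operatorname{artanh}5\varepsilon$. In particular,
$$\hat m:=\omega(\tanh|t|)\ge4\varepsilon,\qquad\omega(t^2)\le50\varepsilon^2.$$

**Lemma 5.** *There is a constant $c_N$ such that, with overwhelming probability,*
$$
yF(h)=c_N+NV(\bar m(h))+O(\lambda^2N)
$$
*for all $h$ with $\|h\|\le15\varepsilon$ and $|\bar m(h)|\le1.6\varepsilon$. The implied constant is absolute.*

*Proof.* Fix $h$ with $\|h\|\le16\varepsilon$ and $|\bar m(h)|\le1.7\varepsilon$.

*Fluctuations.* Two independent samples of $P_h$ have mean mutual overlap $\|\tanh h\|^2\le\varepsilon$. By Hoeffding's inequality, two samples of $\nu_h$ therefore have $|R|>2\varepsilon$ with probability at most $2e^{(4\eta-\varepsilon^2/2)N}$. This holds for every instance.

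Adding a clause $e$ changes $F$ by at most $2\beta\,\nu_h(e\text{ is violated})$. By (1), we can thus apply (A2) to $yF(h)$ with
$$
\ell=2\beta y\le2\lambda^{49},\qquad v=8(\beta y)^2dNr(2\varepsilon)\le32\lambda^{47}N .
$$
A deviation of $\lambda^2N$ from the mean has probability at most $e^{-N/\lambda}$.

*Mean.* Let
$$Y=P_h\big(e^{\beta(dN-H)};\ |m-\bar m(h)|\le\lambda^8\big).$$
The complement of this window has $\nu_h$-probability at most $2e^{(2\eta-\lambda^{16}/2)N}$. So $Y\le e^{F(h)}\le2Y$ on the event (A6). The Poisson Laplace transform gives
$$
\mathbb Ee^{-\beta H(\sigma)}=\exp\big(-(1-e^{-\beta})dN(1-r(m(\sigma)))\big),\qquad\mathbb EY^2\le e^{b^2N}(\mathbb EY)^2 .
$$
Put $c_N=y(\beta-1+e^{-\beta})dN$. The first formula and the bounds on $V$ and $V'$ yield
$$y\ln\mathbb EY=c_N+NV(\bar m(h))+O(\lambda^2N).$$

By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $e^{-b^2N}/4$. By Markov's inequality, $Y\le2\mathbb EY$ with probability at least $1/2$. Both probabilities exceed $e^{-N}+e^{-N/\lambda}$. So each event meets the event on which (A6) holds and $yF(h)$ is within $\lambda^2N$ of its mean. Hence $\mathbb E\,yF(h)=y\ln\mathbb EY+O(\lambda^2N)$.

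*Uniformity.* By a volume bound, the lattice of spacing $\lambda^2/y$ has at most $(y/\lambda^2)^N=e^{O(k)N}$ points with $\|h\|\le16\varepsilon$. Take a union bound over those with $|\bar m(h)|\le1.7\varepsilon$. Since $F$ is 2-Lipschitz in each coordinate, rounding to the lattice changes both sides of the claim by $O(\lambda^2N)$. ∎

### 3. Proof of (D2)

Let $\bar f(h)$ and $v(h)$ be the mean and variance of $f$ under $\nu_h^{\otimes y}$, so that $\pi(f^2)=\Pi(\bar f^2)+\Pi(v)$.

Under the product measure $P_h$, a variance is at most the sum of the mean single-spin conditional variances. Under $\nu_h$ the same holds with a factor $e^{2\eta N}$, by bounded perturbation [21]. Tensorization extends this to $\nu_h^{\otimes y}$ with the same factor. Conditioning on $h$ can only reduce mean conditional variances, so
$$
\Pi(v)\le e^{2\eta N}\mathcal D(f). \tag{D3}
$$
It remains to bound $\Pi(\bar f^2)$ in terms of $\Pi(v)$. We consider three regions.

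*Large fields.* Put $\rho=\|h\|$. The relative entropy of $\nu_h$ with respect to $P_h$ is at most $2\eta N$. Its superadditivity and Pinsker's inequality give $\|\nu_h(\sigma)-\tanh h\|\le2\sqrt\eta$. The function $t\mapsto\sqrt t\tanh\sqrt t$ is concave. So the density of $\Pi$ satisfies
$$
-\sum_ih_i\,\partial_i\ln\Pi(h)\ge yN\psi(\rho),\qquad\psi(\rho)=\rho\Big(\frac\rho J-\tanh\rho-2\sqrt\eta\Big).
$$
The vector field $h\,\bar f(h)^2\Pi(h)$ has Gaussian decay, so its divergence integrates to zero. Also $|\partial_i\bar f|^2\le y^2v$, because $\partial_i\bar f$ is the covariance of $f$ with $\sum_a\sigma^a_i$. Using $2|h_i\bar f\,\partial_i\bar f|\le h_i^2\bar f^2+|\partial_i\bar f|^2$, we obtain
$$
\Pi\big(\bar f^2\,[y\psi(\rho)-1-\rho^2]\big)\le y^2\Pi(v).
$$
For $\rho>10\varepsilon$ we have $\psi(\rho)\ge c(\varepsilon)\rho^2$ with $c(\varepsilon)>0$, so the bracket is at least $1$ when $k$ is large. For $\rho\le10\varepsilon$ it is at least $-(y+2)$. Therefore
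$$
\Pi(\bar f^2;\rho>10\varepsilon)\le(y+2)\,\Pi(\bar f^2;\rho\le10\varepsilon)+y^2\Pi(v). \tag{D4}
$$

*Informative fields.* If $|\bar m(h)|\ge1.5\varepsilon$, then $\nu_h^{\otimes y}(\mathcal A)\le e^{(2\eta-\varepsilon^2/8)N}\le1/2$. Since $f$ vanishes outside $\mathcal A$, the Cauchy–Schwarz inequality gives $\bar f^2\le(\bar f^2+v)/2$, that is,
$$
\bar f(h)^2\le v(h). \tag{D5}
$$

*Remaining fields.* Let $\mathcal R=\{\rho\le10\varepsilon,\ 0\le\bar m<1.5\varepsilon\}$. Negative $\bar m$ is treated in the same way, with $-\tau$ in place of $\tau$.

Given $h\in\mathcal R$, draw independent $\hat h_i$ from $\omega$ conditioned to have sign $\tau_i$. Replace the coordinates of $h$ by those of $\hat h$ in uniformly random order, and let $h^j$ be the result after $j$ replacements. By the law of large numbers and Hoeffding's inequalities, with probability at least $1/2$,
$$
\|\hat h\|\le10\varepsilon,\qquad\Big|\bar m(h^j)-\Big(1-\frac jN\Big)\bar m(h)-\frac jN\hat m\Big|\le N^{-1/3}\quad\text{for all }j. \tag{D6}
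$$
On this event, stop at the first $j_*$ with $\bar m(h^{j_*})\ge1.5\varepsilon$. All fields up to $j_*$ lie in the range of Lemma 5.

Consecutive fields differ in one coordinate, by $O(\sqrt N)$. The corresponding measures $\nu^{\otimes y}$ thus have density ratio $e^{o(N)}$, and
$$|\bar f(h^{j-1})-\bar f(h^j)|\le e^{o(N)}\sqrt{v(h^j)}.$$
Together with (D5) at $j_*$, this gives
$$
\bar f(h)^2\le e^{o(N)}\sum_{j=1}^{j_*}v(h^j). \tag{D7}
$$
For $j\le j_*$, Lemma 5, (D1) and (D6) give
$$
yF(h)\le yF(h^j)-N\frac{\varepsilon^2k^2}\lambda\Big(\frac jN\Big)^2+O(\lambda^2N).
$$

If $h$ is drawn from $\omega^{\otimes N}$, then $h^j$ has density at most $2^j$ with respect to $\omega^{\otimes N}$. Multiply (D7) by $e^{yF(h)}$, and average over $h\in\mathcal R$ and over the paths satisfying (D6). We obtain
$$
\Pi(\bar f^2;\mathcal R)\le\Pi(v)\exp\Big(N\max_{s\ge0}\Big[s\ln2-\frac{\varepsilon^2k^2}\lambda s^2\Big]+O(\lambda^2N)\Big)\le e^{\lambda N/10}\,\Pi(v).
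$$
Combining this with (D3)–(D5) proves (D2), and hence Theorem 3. ∎
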